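# SMOOTHING NOISY DATA BY CONVEX PENALTIES: AN ORDER BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curve observed at $n$ equally spaced points, with independent normal errors, is estimated by penalized least squares. We show that the rate $n^{-4m/(4m+1)}$, found by Wahba for the smoothing spline of degree $2m-1$, is a barrier for every nonnegative convex penalty that is local and involves at most $m$ derivatives. The penalty may be nonquadratic, nonsmooth, spatially varying and dependent on $n$. The curves at which it achieves a faster rate form a Lebesgue null set in every translate of the polynomials of degree at most $m$. When the data may choose among $M$ such penalties, the best possible maximum error over a ball in $W_2^{(s)}$, for integer $s\ge 2m$, is found up to constants for every $M$. For convex penalties on pairwise differences over a $d$-dimensional grid, the corresponding lower bound is $n^{-4/(d+4)}$, and it is attained when $d\le3$.

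## 1. Introduction

For data $y_1,\dots,y_n$ at the points $t_i=(2i-1)/2n$, consider the functionals

$$R(f)=\frac1n\sum_{i=1}^n(f(t_i)-y_i)^2,\qquad J(f)=\int_0^1\Phi\big(t,f(t),\dots,f^{(m)}(t)\big)\,dt,\tag{1.1}$$

where $m\ge1$ and $\Phi(t,\cdot)$ is convex with values in $[0,\infty]$. Let $\hat g$ be the fit obtained by minimizing $R(f)+J(f)$. Any smoothing parameter is absorbed in $\Phi$. We assume that

$$y_i=g(t_i)+\epsilon_i,$$

with $\epsilon_i$ independent $N(0,\sigma^2)$, and we judge the fit by $E_g\psi$, where

$$\psi=\frac1n\sum_{i=1}^n(\hat g(t_i)-g(t_i))^2 .$$

The choice $\Phi=\lambda(f^{(m)})^2$ gives the smoothing spline. Wahba [20] found the best $\lambda$ when $g$ has $2m$ square integrable derivatives and satisfies certain boundary conditions. The resulting error is of order

$$\sigma^2\,\frac{\theta^{1/(4m+1)}}{n^{4m/(4m+1)}},\tag{1.2}$$

with $\theta=\|g^{(2m)}\|_2^2/\sigma^2$. Thus a penalty on $m$ derivatives can make use of $2m$. Rice and Rosenblatt [17] showed that boundary conditions are needed, and Oehlert [15] removed them by relaxing the penalty near the ends. Further smoothness does not improve the rate. This phenomenon is called saturation, and it is well understood for quadratic penalties [14], [11].

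Many other penalties are now in use, including total variation and trend filtering [12], [19], spatially varying weights [21], and shape constraints. Most give nonlinear fits, to which the eigenvalue calculations of [20] do not apply. Convergence rates under source conditions for nonquadratic penalties are studied in [7], [9]. Limits on convex penalties in high dimensional regression with Gaussian designs are given in [4]. We know of no earlier result that bounds the statistical accuracy of every convex penalty in terms of its order. Our aim is to find how much can be gained over (1.2) when the whole function $\Phi$, and not only $\lambda$, is chosen optimally.

We work with a class larger than (1.1). Write $f_i=f(t_i)$. A function $J\not\equiv\infty$ of these ordinates is a *convex penalty of order $m$* if

$$J(f)=\inf_{x_0,\dots,x_n\in\mathbb R^m}\Big\{\Phi_0(x_0,x_n)+\sum_{i=1}^n\Phi_i(x_{i-1},f_i,x_i)\Big\}\tag{1.3}$$

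for some convex functions $\Phi_i$ with values in $[0,\infty]$.

To put (1.1) in this form, take $x_i=(f,\dots,f^{(m-1)})(i/n)$. Let $\Phi_i$ be the infimum of the integral over $[(i-1)/n,i/n]$, given $x_{i-1}$, $f_i$ and $x_i$. Any sum of nonnegative convex functions of $m+1$ consecutive ordinates also has the form (1.3), with $x_i$ holding the last $m$ ordinates. Boundary conditions, including periodic ones, go into $\Phi_0$. The $\Phi_i$ may depend on $n$, $\sigma$ and the class of curves considered, but not on the data.

We obtain three results.

**First**, let $g_0$ be any curve, which may be known to the designer of the penalty. For any sequence of convex penalties of order $m$, the relation

$$E_g\psi=o\big(n^{-4m/(4m+1)}\big),\qquad g(t)=g_0(t)+a_0+a_1t+\dots+a_mt^m,$$

holds only on a Lebesgue null set of $(a_0,\dots,a_m)$. Theorem 1 gives a finite sample version. The barrier is therefore already present in a model with $m+1$ unknown parameters. With one parameter fewer it disappears: if $a_m=0$, the constraint that $f-g_0$ have vanishing $m$th differences gives $E_g\psi=m\sigma^2/n$.

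**Second**, suppose that the data may choose, by any rule, from a list of $M$ convex penalties of order $m$. Let $g$ range over the ball of radius $L$ in $W_2^{(s)}$, where $s\ge2m$ is an integer. From now on put $\theta=L^2/\sigma^2$. For fixed $\theta$ and large $n$, the best list and rule have maximum error of exact order

$$\sigma^2\,\frac{\theta^{1/(4m+1)}}{n^{4m/(4m+1)}}\;K^{-2(s-2m)/(4m+1)},\qquad K=\min\big\{1+\log M,\ (n\theta)^{1/(2s+1)}\big\}\tag{1.4}$$

(Theorem 2). For $s>2m$, the minimax rate $n^{-2s/(2s+1)}$ [18] is thus reached only when $\log M$ is at least of order $n^{1/(2s+1)}$.

It follows that tuning a fixed number of multipliers of penalties (1.1) that vanish at $f=0$ improves on (1.2), over this ball, by at most a power of $\log n$. The multipliers may range over $[e^{-n},e^n]$. They may be chosen from the residual sum of squares [16], by cross validation [5], or in any other way.

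**Third**, on a $d$-dimensional grid, convex penalties on pairwise differences obey the barrier $n^{-4/(d+4)}$, and it is attained for $d\le3$ (Theorem 3). This covers anisotropic total variation and $p$-Laplacian penalties on any fixed graph. We do not treat higher orders in several variables, or determine the best rate for $d\ge4$.

The proof of the first result rests on a count. Only $m$ numbers pass between neighboring terms of (1.3), while a polynomial of degree $m$ has $m+1$ coefficients. Consequently the derivative of the fit either transmits many local fluctuations, which costs variance, or shrinks some polynomial. Convexity prevents this shrinkage from cancelling on averaging, so it accumulates as bias.

The count is the one that produces B-splines [6]. Integrating an information inequality for the derivative of the bias goes back to Hodges and Lehmann [8]. The positivity argument for Theorem 3 follows Korovkin's treatment of linear operators [10].

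## 2. The Optimal Choice of the Penalty

We begin with some facts that hold for any convex penalty. Curves are identified with their vectors of ordinates where convenient. We write $|v|$ for the Euclidean norm, $\|v\|_n=|v|/\sqrt n$, and $P_U$ for orthogonal projection onto $U$. The positive constants $c,C$ may change from line to line. They depend only on $m$, and on $s$ or $d$ where these appear.

After rescaling the $\Phi_i$, the quantity to be minimized has the form

$$\tfrac12|y-f|^2+F(z),\qquad F(z)=\sum_\alpha\Phi_\alpha(T_\alpha z),\qquad z=(f,x).\tag{2.1}$$

The sum is finite, and the $T_\alpha$ are linear maps with no common null vector other than zero. By strong convexity in $f$, the component $f$ has the same limit along every minimizing sequence. This limit defines $\hat g(y)$, whether or not the minimum is attained. It is the proximal map of the closed convex function obtained by minimizing out $x$ and taking the lower semicontinuous envelope. Hence [13]

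$$|\hat g(y)-\hat g(\tilde y)|\le|y-\tilde y|.\tag{2.2}$$

Call a penalty *smooth* if every $\Phi_\alpha$ is finite, infinitely differentiable and strongly convex.

**Lemma 1.** *The map $\hat g$ of any penalty (2.1) is a pointwise limit of the maps of smooth penalties with the same $T_\alpha$.*

*Proof.* By (2.2), pointwise convergence of these maps is locally uniform. We may therefore approximate in three stages and take a diagonal sequence.

Choose points $z^j=(f^j,x^j)$ such that the pairs $(f^j,F(z^j))$ are dense among all pairs $(f,F(z))$ with $F(z)<\infty$. Let $\Phi_\alpha^k$ be the largest convex function that does not exceed $\Phi_\alpha$ at $T_\alpha z^1,\dots,T_\alpha z^k$. It is polyhedral, has compact domain, and dominates $\Phi_\alpha$. The corresponding $F^k$ dominates $F$ and equals it at $z^1,\dots,z^k$. The minimizers for $F^k$ therefore form a minimizing sequence for (2.1).

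Next suppose that each $\Phi_\alpha$ is lower semicontinuous with compact domain. The finite convex functions

$$\Phi_\alpha^\tau(w)=\inf_{\tilde w}\big\{\Phi_\alpha(\tilde w)+|w-\tilde w|^2/2\tau\big\}$$

increase to $\Phi_\alpha$ as $\tau\downarrow0$. They are at least $\operatorname{dist}(w,\operatorname{dom}\Phi_\alpha)^2/2\tau$, so the corresponding minimizers stay bounded. By monotone convergence, every limit point of these minimizers minimizes (2.1).

Finally suppose that each $\Phi_\alpha$ is finite. Convolve it with a smooth symmetric probability density supported in a ball of radius $\tau$, and add $\tau|w|^2$. The resulting functions are smooth and strongly convex, dominate $\Phi_\alpha$, and converge to it pointwise. Their minimizers again form a minimizing sequence. ∎

Let $\mu(g)=E\,\hat g(g+\epsilon)$. This is a smooth function of $g\in\mathbb R^n$, with Jacobian matrix

$$\bar A(g)=\sigma^{-2}E\,\hat g(g+\epsilon)\,\epsilon' .$$

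Bessel's inequality for the orthonormal variables $1,\epsilon_1/\sigma,\dots,\epsilon_n/\sigma$ gives

$$nE_g\psi\ \ge\ |g-\mu(g)|^2+\sigma^2\operatorname{Trace}\bar A(g)'\bar A(g).\tag{2.3}$$

The first term is the squared bias, and the second is a lower bound for the variance.

For a smooth penalty, the implicit function theorem shows that $\hat g$ has a Jacobian $A(y)$, and $\bar A(g)=EA(g+\epsilon)$. Lemma 1, (2.2) and dominated convergence now give the following principle.

> **(P)** Fix the maps $T_\alpha$. A closed convex set of matrices that contains $A(y)$ for every smooth penalty and every $y$ also contains $\bar A(g)$ for every penalty and every $g$.

Fix a smooth penalty and a value of $y$. Let $Q_\alpha$ be the Hessian quadratic form of $\Phi_\alpha$ at the minimizer. Differentiating the equations for a minimum shows that the derivative of the minimizer in the direction $u$, which we write as $(Au,\xi(u))$, solves the problem

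$$u'(I-A)u=\min_{\varphi,\xi}\Big\{|u-\varphi|^2+\sum_\alpha Q_\alpha\big(T_\alpha(\varphi,\xi)\big)\Big\}.\tag{2.4}$$

The stated minimum value follows because the sum equals $(u-Au)'Au$ at the solution. The matrix $A$ is a diagonal block of the inverse of a symmetric matrix, and so is symmetric. By (2.4), $0\le A\le I$. By (P), $\bar A(g)$ has both properties for every penalty.

The next lemma turns shrinkage into bias. The eigenvalues of a symmetric matrix *on $V$* will mean those of its quadratic form restricted to $V$.

**Lemma 2.** *Let $V\subset\mathbb R^n$ be a subspace of dimension $D$, and let $\delta,\beta,\rho>0$. Suppose that $I-\bar A(g)$ has at least $j$ eigenvalues $\ge\beta$ on $V$ whenever $E_g\psi\le\delta^2$. If $v$ is uniformly distributed on $\{v\in V:\|v\|_n\le\rho\}$, then for every $g_0$,*

$$\Pr\{E_{g_0+v}\psi\le\delta^2\}\le2^D\Big(\frac{\delta}{\rho\beta}\Big)^j .$$

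*Proof.* Let $\mathcal E$ be the event in question. Define a map of $V$ into itself by

$$\Gamma(v)=v+\frac\rho\delta\,P_V\big(g_0+v-\mu(g_0+v)\big).$$

Its Jacobian is symmetric and at least $I$ everywhere, so $\Gamma$ is one to one. On $\mathcal E$ the Jacobian determinant is at least $(\rho\beta/\delta)^j$. By (2.3), $\|\Gamma(v)\|_n\le2\rho$ on $\mathcal E$. The change of variables formula shows that $(\rho\beta/\delta)^j\operatorname{vol}\mathcal E$ is at most the volume of the ball of radius $2\rho$. ∎

We now use the special form (1.3). Fix a function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[1/4,3/4]$ and to $0$ outside $[0,1)$. Divide $[0,1)$ into $k$ equal half-open *windows*. For $\nu=1,\dots,k$, let $V_\nu$ consist of the ordinate vectors of the functions

$$\chi(kt-\nu+1)\,p(kt-\nu+1),\qquad \deg p\le m .$$

These spaces are mutually orthogonal. Put $V=V_1\oplus\dots\oplus V_k$.

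**Lemma 3.** *Let $k,r$ be positive integers with $4(m+1)^2kr\le n$, and put*

$$\delta^2=\frac{\sigma^2kr}{16(m+1)^2n}.\tag{2.5}$$

*Then $\dim V=(m+1)k$. For any convex penalty of order $m$ and any $g$ with $E_g\psi\le\delta^2$, the matrix $I-\bar A(g)$ has more than $k/4$ eigenvalues $\ge c\,r^{-2m}$ on $V$.*

*Proof.* The middle half of each window contains at least $n/4k$ design points. In it choose $r$ disjoint *groups*, each consisting of $m+1$ adjacent *blocks* of

$$\ell=\Big\lfloor\frac{n}{4(m+1)kr}\Big\rfloor\ge m+1$$

consecutive design points. In particular $\dim V_\nu=m+1$.

The mean square of a polynomial of degree at most $m$, over $m+1$ or more equally spaced points, is at least $c$ times its maximum square on their convex hull. The hull of a block occupies a fraction at least $c/r$ of the window. The maximum modulus of the polynomial on the window is therefore at most $Cr^m$ times that on the hull. Since $\ell\ge cn/kr$, every block $B$ in window $\nu$ satisfies

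$$\sum_{i\in B}u_i^2\ \ge\ c\,r^{-2m-1}|P_{V_\nu}u|^2,\qquad u\in V.\tag{2.6}$$

Let $\Pi$ be the orthogonal projection onto the vectors that are polynomials of degree at most $m$ on each block and vanish off the blocks. Its rank is $(m+1)^2kr$. We shall show that, for every smooth penalty and every subspace $U$ of $V$ of codimension at most $k/4$,

$$\operatorname{Trace}\Pi A+C\,r^{2m+1}\operatorname{Trace}P_U(I-A)\ \ge\ kr/2 .\tag{2.7}$$

We first find, for many windows, a subspace of $U$ concentrated on that window. The nonnegative numbers $\operatorname{Trace}P_{V_\nu}(P_V-P_U)$ have sum at most $k/4$. At least $k/2$ of them are therefore at most $1/2$. Call the corresponding windows *good*.

For a good window and $v\in V_\nu$ we have $|P_Uv|^2\ge|v|^2/2$. Thus $U_\nu=P_UV_\nu$ has dimension $m+1$. If $u=P_Uv$, then

$$|P_{V_\nu}u|\,|v|\ \ge\ u'v=|u|^2\ \ge\ |u|\,|v|/\sqrt2,$$

and hence

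$$|P_{V_\nu}u|^2\ge|u|^2/2,\qquad u\in U_\nu.\tag{2.8}$$

Next we divide the minimum (2.4) among the design points. Put

$$e_i(u)=\big(u_i-(Au)_i\big)^2+Q_i\big(\xi_{i-1}(u),(Au)_i,\xi_i(u)\big),\qquad 1\le i\le n.$$

Each $\xi_i(u)\in\mathbb R^m$ is linear in $u$, so $e_i$ is a nonnegative quadratic form. Let $\tau_i$ be its trace on $U$. By (2.4),

$$e_i(u)\le\tau_i|u|^2\quad(u\in U),\qquad \sum_{i=1}^n\tau_i\le\operatorname{Trace}P_U(I-A).\tag{2.9}$$

Take a group $G$ in a good window $\nu$, with blocks $B_j=\{i_{j-1}+1,\dots,i_j\}$, $j=1,\dots,m+1$. We seek $u^1,\dots,u^{m+1}\in U_\nu$ such that

$$\xi_{i_0}(u^1)=0,\qquad \xi_{i_j}(u^j)=\xi_{i_j}(u^{j+1})\ \ (1\le j\le m),\qquad \xi_{i_{m+1}}(u^{m+1})=0 .\tag{2.10}$$

These are $m(m+2)$ homogeneous linear equations in $(m+1)^2=m(m+2)+1$ unknowns, so there is a nonzero solution. Let $q$ agree with $u^j$ on $B_j$ and vanish off $G$. Then $\Pi q=q$, and (2.6) and (2.8) give

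$$|q|^2\ge c\,r^{-2m-1}\sum_j|u^j|^2>0 .$$

By (2.10), there is a pair $(\varphi,\xi)$ that agrees with $(Au^j,\xi(u^j))$ on $B_j$, including the states at both ends of $B_j$, and is zero elsewhere. Using this pair in (2.4), with $q$ in place of $u$, gives

$$q'(I-A)q\ \le\ \sum_j\sum_{i\in B_j}e_i(u^j)\ \le\ C\,r^{2m+1}|q|^2\sum_{i\in G}\tau_i .$$

There are at least $kr/2$ groups in good windows. Their vectors $q$ are orthogonal and lie in the range of $\Pi$. Since $A\ge0$, $\operatorname{Trace}\Pi A$ is at least the sum of the ratios $q'Aq/|q|^2$. Summing and using (2.9) proves (2.7).

For each fixed $U$, (2.7) is a linear inequality in $A$. By (P), it holds for $\bar A=\bar A(g)$, for every penalty of order $m$ and every such $U$. If $E_g\psi\le\delta^2$, the Cauchy–Schwarz inequality, (2.3) and (2.5) give

$$\operatorname{Trace}\Pi\bar A\le\big((m+1)^2kr\operatorname{Trace}\bar A^2\big)^{1/2}\le kr/4 .$$

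Consequently

$$\operatorname{Trace}P_U(I-\bar A)\ge c\,k\,r^{-2m}.$$

Choose $U$ by removing from $V$ the eigenvectors of $I-\bar A$ on $V$ that have the $\lfloor k/4\rfloor$ largest eigenvalues. Since $\dim U\le(m+1)k$, the largest remaining eigenvalue is at least $c\,r^{-2m}$. ∎

Let $\delta$ be given by (2.5), and let $v$ be uniform on the ball $\|v\|_n\le\rho$ of $V$. Lemmas 2 and 3 together give

$$\Pr\{E_{g_0+v}\psi\le\delta^2\}\le\Big(\frac{C\,r^{2m}\delta}{\rho}\Big)^{\lceil k/4\rceil}.\tag{2.11}$$

The case of one window yields the barrier.

**Theorem 1.** *Let $\hat g$ be the fit for a convex penalty of order $m$, and let $g_0$ be any curve. Put $g(t)=g_0(t)+\sum_{j=0}^ma_jt^j$, with $a$ uniform on $[-L,L]^{m+1}$. Let $\theta=L^2/\sigma^2$ and $N=(n\theta)^{1/(4m+1)}$. If $1\le\eta N\le cn$, then*

$$\Pr\Big\{E_g\psi\le\eta\,\sigma^2\frac{\theta^{1/(4m+1)}}{n^{4m/(4m+1)}}\Big\}\le C\,\eta^{(4m+1)/2},$$

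*where $c$ and $C$ depend only on $m$. In particular, for any sequence of such penalties and fixed $\sigma$, the set of $a\in\mathbb R^{m+1}$ for which $E_g\psi=o(n^{-4m/(4m+1)})$ has Lebesgue measure zero.*

*Proof.* Take $k=1$, and let $\chi$ be the indicator of $[0,1)$. Then $V$ consists of the polynomials of degree at most $m$. The norms $\|\sum a_jt^j\|_n$ and $\max|a_j|$ are equivalent, uniformly in $n\ge m+1$. The cube therefore lies in the ball of radius $\rho=(m+1)L$ and fills at least a fixed fraction of it.

Let $r=\lceil16(m+1)^2\eta N\rceil$, which is admissible in Lemma 3 if $c$ is small. The threshold in the theorem is $\eta\sigma^2N/n$, and

$$\eta\sigma^2N/n\le\delta^2\le2\eta\sigma^2N/n.$$

Moreover

$$r^{2m}\delta/\rho\le C(\eta N)^{2m+1/2}(n\theta)^{-1/2}=C\eta^{(4m+1)/2}.$$

The inequality now follows from (2.11).

For fixed $L$ and $\eta$, a point of the cube at which $E_g\psi=o(n^{-4m/(4m+1)})$ belongs to the displayed event for all large $n$. By Fatou's lemma, these points have probability at most $C\eta^{(4m+1)/2}$. Let $\eta\to0$ and then $L\to\infty$. ∎

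We turn to penalties chosen from the data. Let

$$\|g\|_{(s)}^2=\sum_{j=0}^s\|g^{(j)}\|_2^2,\qquad \mathcal W=\{g\in W_2^{(s)}:\|g\|_{(s)}\le L\}.$$

Given $M$ convex penalties of order $m$, with fits $\hat g_1,\dots,\hat g_M$, and a measurable rule $j(y)$, we use the estimate $\hat g_{j(y)}(y)$. Let $\Psi(M)$ be the infimum of $\sup_{g\in\mathcal W}E_g\psi$ over all such lists and rules.

For the upper bound we need a quadratic penalty without boundary effects. We use a discrete version of Oehlert's idea [15]. Let $\Delta$ and $\nabla$ be the forward and backward differences, and define a symmetric matrix $H$ by

$$f'Hf=\sum_{i=1}^{n-m}w(i)\,(\Delta^mf_i)^2,\qquad w(i)=\prod_{l=0}^{m-1}(i+l)(n-i-l).\tag{2.12}$$

**Lemma 4.** *Let $n>m$, $N\ge1$ and $A=(I+N^{-2m}H)^{-1}$. Then*

$$\operatorname{Trace}A^2\le CN,\qquad \|(I-A)u\|_n\le CN^{-2m}\|u\|_{(2m)}\quad\text{for all }u\in W_2^{(2m)}.$$

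*Proof.* The polynomial $w$ vanishes at the integers $1-m,\dots,0$ and $n-m+1,\dots,n$. Therefore

$$(Hf)_i=(-1)^m\nabla^m(w\,\Delta^mf)_i,\qquad1\le i\le n,\tag{2.13}$$

however $f$ is extended beyond $1,\dots,n$.

This operator annihilates polynomials of degree less than $m$. It takes a polynomial of degree $j\ge m$ to one of the same degree, multiplying the leading coefficient by $(j+m)!/(j-m)!\ge cj^{2m}$. These numbers, for $m\le j\le n-1$, are thus the nonzero eigenvalues of $H$. Hence

$$\operatorname{Trace}A^2\le m+\sum_{j\ge m}\big(1+c(j/N)^{2m}\big)^{-2}\le CN.$$

Extend $u$ to the real line, increasing its Sobolev norm by at most a constant factor. For $1\le j\le 2m$, a $j$th difference of its ordinates has $\|\cdot\|_n$ norm at most $Cn^{-j}\|u\|_{(2m)}$. This follows by writing the difference as an integral of $u^{(j)}$ and applying the Cauchy–Schwarz inequality. Also $|\nabla^lw|\le Cn^{2m-l}$ on the relevant range. Leibniz's rule in (2.13) now gives $\|Hu\|_n\le C\|u\|_{(2m)}$. Finally, $I-A=N^{-2m}AH$ and $0\le A\le I$. ∎

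**Theorem 2.** *Let $s\ge2m$ be an integer, let $n\ge n_0(m,s)$, and suppose that $\theta=L^2/\sigma^2$ satisfies $1\le n\theta\le n^{4m+1}$. For any $M\ge1$, let $K$ be given by (1.4), and put*

$$N=\big(n\theta\,K^{-2(s-2m)}\big)^{1/(4m+1)}.$$

*Then, with constants depending only on $m$ and $s$,*

$$c\,\sigma^2N/n\ \le\ \Psi(M)\ \le\ C\,\sigma^2N/n .$$

*Proof.* Put $K_*=(n\theta)^{1/(2s+1)}$. Then

$$N/K=(K_*/K)^{(2s+1)/(4m+1)},\qquad 1\le K\le K_*\le N\le n.$$

*Lower bound.* Fix an infinitely differentiable $\chi$ supported in $(0,1)$, and suppose that $4(m+1)^2k\le n$. For $v\in V$, formed from the polynomials $p_\nu$, scaling gives

$$\|v\|_{(s)}^2\le Ck^{2s-1}\sum_\nu\max_{[0,1]}p_\nu^2\le Ck^{2s}\|v\|_n^2 .$$

Thus $\mathcal W$ contains the ball of $V$ with radius $\rho=cLk^{-s}$.

Suppose first that $N\ge C_1K$, where $C_1>1$ will be chosen below. Then $K=1+\log M$. Take

$$k=4\lceil K\rceil,\qquad r=\lfloor\eta N/k\rfloor.$$

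With $\delta$ from (2.5),

$$\frac{r^{2m}\delta}{\rho}\le C(\eta N)^{2m+1/2}k^{s-2m}(n\theta)^{-1/2}\le C\eta^{2m+1/2}.$$

Fix $\eta\le1/(4(m+1)^2)$ so small that the quantity in parentheses in (2.11) is at most $e^{-1}$. Then take $C_1\ge8/\eta$. This ensures that $r\ge1$ and $\eta N/2\le kr\le\eta N$, so Lemma 3 applies.

For each penalty in the list, the event in (2.11), with $g_0=0$, has probability at most $e^{-K}=1/(eM)$. Hence there is a single $g\in\mathcal W$ at which all $M$ fits have $E_g\psi>\delta^2$.

At this $g$, put $Z_j=|\hat g_j(g+\epsilon)-g|$. By (2.2), $Z_j$ is a Lipschitz function of $\epsilon$ with constant $1$, a fact also used in [1]. The Gaussian Poincaré and concentration inequalities [3] state that

$$\operatorname{Var}Z_j\le\sigma^2,\qquad Ee^{\tau(Z_j-EZ_j)}\le e^{\tau^2\sigma^2/2}\quad(\tau\in\mathbb R).$$

It follows that

$$E\min_jZ_j\ge\sqrt n\,\delta-\sigma-\sigma\sqrt{2\log M}.$$

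Since $n\delta^2\ge c\,\eta C_1K\sigma^2$, the right side is at least $\sqrt n\,\delta/2$ when $C_1$ is large enough. Every selection rule therefore has

$$E_g\psi\ge\delta^2/4\ge c\sigma^2N/n.$$

Now suppose that $N<C_1K$. Take $k=\lceil K_*/(8(m+1)^2)\rceil$, which is admissible for $n\ge8(m+1)^2$. On a ball of radius $\rho$ and dimension $D$, every estimator has maximum error at least $c\min(\rho^2,\sigma^2D/n)$. This is the usual minimax bound, obtained by inscribing a cube and applying the two point bound to each coordinate. Here both terms are at least $c\sigma^2K_*/n\ge c\sigma^2N/n$.

*Upper bound.* By [2], $\mathcal W$ can be covered by $\exp(C(L/h)^{1/s})$ balls of radius $h$ in the uniform norm. It follows that there is a subset $\mathcal N\subset\mathcal W$, with at most $\lceil e^{K-1}\rceil\le M$ members, that approximates every member of $\mathcal W$ uniformly to within $CLK^{-s}$.

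For each $\phi\in\mathcal N$, use in (2.1) the penalty

$$\tfrac12N^{-2m}(f-\phi)'H(f-\phi),$$

which is convex and of order $m$. Select the member $\hat\phi$ that minimizes $|y-\phi|$. With $A$ as in Lemma 4, the error of the resulting fit is

$$\hat g-g=(I-A)(\hat\phi-g)+A\epsilon.\tag{2.14}$$

Let $\phi^*\in\mathcal N$ be nearest to $g$. Let $Z$ be the largest of the numbers $|\epsilon'(\phi-\phi^*)|/|\phi-\phi^*|$, $\phi\in\mathcal N$, with $0/0$ read as zero. The inequality $|y-\hat\phi|\le|y-\phi^*|$ gives

$$|\hat\phi-g|\le|\phi^*-g|+2Z.$$

Since $EZ^2\le C\sigma^2K$ and $K\le K_*$,

$$E\|\hat\phi-g\|_n^2\le C\big(L^2K^{-2s}+\sigma^2K/n\big)\le CL^2K^{-2s}.\tag{2.15}$$

Local polynomial interpolation at $s$ consecutive design points shows that

$$\|u\|_2\le C(\|u\|_n+n^{-s}\|u\|_{(s)}).$$

Since $1\le K\le n$, the interpolation inequality for Sobolev norms then gives

$$\|u\|_{(2m)}\le C\big(K^{2m}\|u\|_n+K^{2m-s}\|u\|_{(s)}\big).$$

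Apply this to $u=\hat\phi-g$, for which $\|u\|_{(s)}\le2L$. By (2.14), (2.15) and Lemma 4,

$$E_g\psi\le C\big(N^{-4m}L^2K^{-2(s-2m)}+\sigma^2N/n\big)\le C\sigma^2N/n .\qquad∎$$

Convexity cannot be omitted. Without it, a scalar state in (1.3) can carry the index of a member of $\mathcal N$. A single penalty then restricts $f$ to $\mathcal N$, and (2.15) with $K=K_*$ gives the minimax rate for every $s$.

Continuous smoothing parameters are handled by rounding.

**Corollary.** *Let $s,n,\theta$ be as in Theorem 2, and let $J_1,\dots,J_b$ have the form (1.1), with $J_j(0)=0$. Let $\hat g$ be the fit for $R+\sum_j\lambda_jJ_j$, where $\lambda\in[e^{-n},e^n]^b$ is any measurable function of the data. Then, after enlarging $n_0(m,s)$ if necessary,*

$$\sup_{g\in\mathcal W}E_g\psi\ \ge\ c\,\sigma^2\,\frac{\theta^{1/(4m+1)}}{n^{4m/(4m+1)}}\,(b\log n)^{-2(s-2m)/(4m+1)} .$$

*Proof.* Put $h=n^{-4m-2}$. Round each $\lambda_j$ up to an integer power of $1+h$, obtaining $\tilde\lambda$. The number $M$ of possible values of $\tilde\lambda$ satisfies $1+\log M\le Cb\log n$.

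Write $O_\lambda=R+\sum\lambda_jJ_j$. Then

$$O_\lambda\le O_{\tilde\lambda}\le(1+h)O_\lambda,\qquad \inf O_\lambda\le\|y\|_n^2.$$

Strong convexity gives $\|f-\hat g_\lambda\|_n^2\le O_\lambda(f)-\inf O_\lambda$. Applying this along a minimizing sequence for $O_{\tilde\lambda}$, we obtain

$$\|\hat g_{\tilde\lambda}-\hat g_\lambda\|_n^2\le h\|y\|_n^2 .$$

On $\mathcal W$, the right side has expectation at most $h(\sigma^2+CL^2)\le C\sigma^2/n^2$. Theorem 2 applies to $\hat g_{\tilde\lambda}$. Since $N\ge1$, the rounding error is negligible beside its lower bound. ∎

We finish with surfaces. Let $t_1,\dots,t_n$ now be the midpoints of the $n=n_1^d$ equal subcubes of $[0,1]^d$. Consider

$$J(f)=\sum_i\Phi_i(f_i)+\sum_{i<j}\Phi_{ij}(f_i-f_j),\tag{2.16}$$

where all the functions are convex with values in $[0,\infty]$, and $J\not\equiv\infty$. The pairs need not be neighbors.

**Theorem 3.** *Let $J$ have the form (2.16), and let $g_0$ be any surface. Put $g=g_0+p$, where $p$ is a polynomial of degree at most two with independent coefficients uniform on $[-L,L]$. Let $\theta=L^2/\sigma^2$ and $N=(n\theta)^{d/(d+4)}$. If $1\le\eta N\le cn$, then*

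$$\Pr\Big\{E_g\psi\le\eta\,\sigma^2\frac{\theta^{d/(d+4)}}{n^{4/(d+4)}}\Big\}\le C\,\eta^{(d+4)/(2d)},$$

*where $c$ and $C$ depend only on $d$. For $d\le3$, there is a sequence of quadratic penalties (2.16) with $E_g\psi=O(n^{-4/(d+4)})$ for every $g\in C^2([0,1]^d)$.*

*Proof.* For a smooth penalty of this form, $A(y)$ is the inverse of a positive definite matrix with nonpositive off-diagonal entries. Its entries are therefore nonnegative. By (P), so are those of $\bar A=\bar A(g)$.

Let $V$ be the space of polynomials of degree at most two, and let $\beta$ be the largest eigenvalue of $I-\bar A$ on $V$. If $u$ is a coordinate function and $u^2$ its pointwise square, then

$$\tfrac12\sum_{i,j}\bar A_{ij}(u_i-u_j)^2=u'(I-\bar A)u-\mathbf 1'(I-\bar A)u^2\le2\beta n .$$

Consequently

$$\sum_{i,j}\bar A_{ij}|t_i-t_j|^2\le4d\beta n,\qquad \sum_{i,j}\bar A_{ij}\ge(1-\beta)n .$$

If $\beta\le1/2$, the entries with $|t_i-t_j|^2\le16d\beta$ therefore have sum at least $n/4$. There are at most $Cn(1+n\beta^{d/2})$ such entries. The Cauchy–Schwarz inequality gives

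$$\operatorname{Trace}\bar A^2\ge\frac{cn}{1+n\beta^{d/2}}.$$

Put $\delta^2=\eta\sigma^2N/n$. If $E_g\psi\le\delta^2$, then $\operatorname{Trace}\bar A^2\le\eta N$ by (2.3). For $\eta N/n$ sufficiently small, it follows that

$$\beta\ge c(\eta N)^{-2/d}.$$

This also holds when $\beta>1/2$, since $\eta N\ge1$. Apply Lemma 2 with $j=1$ and $\rho=CL$, and compare the cube with the ball as in Theorem 1. The probability is at most

$$C(\eta N)^{1/2+2/d}(n\theta)^{-1/2}=C\eta^{(d+4)/(2d)}.$$

For the last assertion, let $f'H_df$ be the sum, over all grid lines parallel to the axes, of the form (2.12) with $m=1$ and $n=n_1$. This is a penalty of the form (2.16). The eigenvalues of $H_d$ are

$$\sum_{l=1}^dj_l(j_l+1),\qquad 0\le j_l<n_1.$$

By (2.13), $\|H_dg\|_n=O(1)$ for $g\in C^2([0,1]^d)$. The fit $(I+\lambda H_d)^{-1}y$ therefore has average squared bias $O(\lambda^2)$. For $d\le3$ and $\lambda\le1$, its average variance is at most

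$$\frac{\sigma^2}{n}\sum_{j\in\mathbb Z^d}(1+\lambda|j|^2)^{-2}\le\frac{C\sigma^2}{n\lambda^{d/2}}.$$

The choice $\lambda=n^{-2/(d+4)}$ completes the proof. ∎
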